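# Testing for Homogeneity with Kernel Fisher Discriminant Analysis beyond the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the separation rate of the kernel Fisher discriminant two-sample test, with a fixed periodic spline kernel and no sample splitting, over Sobolev classes of any smoothness $s>0$. When the discriminant nearly interpolates the labels, the test detects oscillations much finer than the spacing of the data. As a result, it is minimax optimal for every $s$ in dimensions two and three, and for the cubic spline in dimension one. In dimension $d\ge4$ it is optimal if and only if $s\ge d/4$. We find the exact loss, which is logarithmic for $d=4$ and polynomial for $d\ge5$.

## 1. Introduction

Given two independent samples with densities $p_1,p_2$ and total size $n$, we wish to test $\mathbf H_0:p_1=p_2$. Harchaoui, Bach and Moulines (2008) based a test on the regularized kernel Fisher discriminant (KFDA) ratio. Their main example is a contamination of the uniform density at frequency $q$, analysed with the periodic spline kernel of order $m$. With regularization $\gamma\asymp q^{-2m}$, their test detects an amplitude of order $q^{1/4}n^{-1/2}$, provided $q=o(n^{1/(4m+1)})$.

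We ask how high the frequency can be. Order $n$ looks like a ceiling, because the empirical covariance has rank less than $n$, and for $\gamma\ll n^{-2m}$ the discriminant essentially interpolates the labels. For Sobolev alternatives in dimension $d$, this ceiling corresponds to smoothness $s=d/4$.

The minimax $L^2$ separation rate is $n^{-2s/(4s+d)}$ for all $s>0$. It is attained by binning, or by the maximum mean discrepancy (MMD) with a shrinking bandwidth (Ingster, 1987; Arias-Castro et al., 2018; Schrab et al., 2023). Xing et al. (2019) study a penalized likelihood test based on splines, and Kübler et al. (2022) consider KFDA with a resampled threshold.

The closest results concern covariance-regularized tests whose covariance is estimated on a separate sample (Hagrass et al., 2024). Hagrass and Sriperumbudur (2026) obtain the Sobolev rate for a fixed kernel when this sample has size at least of order $\gamma^{-1}\log(1/\gamma)$. Li and Yuan (2026) need order $d_1\log d_1$, where $d_1\asymp n^{2d/(4s+d)}$ is the effective dimension. For $s\le d/4$, both conditions ask for more points than the data contain.

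We show that the original ratio passes the ceiling without auxiliary data. In the example above, with $m=2$, the law $q^{1/4}n^{-1/2}$ extends to frequencies close to $n^2$. The empirical covariance is then far from its population counterpart, and the power comes from using the same observations in the mean and in the covariance. This mechanism has critical dimension four.

Sections 2 and 3 give the setting and an exact expansion of the statistic. Section 4 states the rates, which Sections 5 and 6 discuss. The remaining sections contain the proofs.

## 2. Periodic spline kernels and Sobolev alternatives

On $\mathbb T=\mathbb R^d/\mathbb Z^d$, consider the kernel
$$k(x,x')=1+\sum_{j\in\mathbb Z^d\setminus\{0\}}|2\pi j|^{-2m}e^{2\pi \mathrm ij\cdot(x-x')}.$$
Its Hilbert space $\mathcal H$ has squared norm $(\int g)^2+|g|_m^2$, where $|g|_m^2=\int|\nabla^mg|^2$ (see Wahba, 1990). The following assumptions are in force throughout.

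- **(A1)** The order $m$ is an integer larger than $1+d/2$. If $d=1$, then $m=2$.
- **(A2)** Each sample has size $n/2$.
- **(B)** $M^{-1}\le p_1,p_2\le M$, for a fixed $M>1$.

Higher orders in dimension one are treated in Remark 7. Let $\mathcal P_s(\varepsilon)$ be the set of pairs satisfying (B) and
$$\sum_j|j|^{2s}\,|\widehat{(p_2-p_1)}_j|^2\le M^2,\qquad \|p_2-p_1\|_{L^2}\ge\varepsilon .$$
Only the difference of the densities has to be smooth. The letters $c,C$ denote positive constants that do not depend on $n$, $\gamma$ or the densities, and $n$ is always taken large.

## 3. The KFDA permutation test

### 3.1 Maximum kernel Fisher discriminant ratio

Let $\hat\mu_1,\hat\mu_2$ be the empirical mean elements and $\hat\Sigma_W$ the empirical within-class covariance operator. The ratio is
$$F_n(\gamma)=\frac n4\big\|(\hat\Sigma_W+\gamma \mathrm I)^{-1/2}(\hat\mu_2-\hat\mu_1)\big\|_{\mathcal H}^2 .$$
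The test $\phi_{\gamma,\alpha}$ rejects when $F_n(\gamma)$ exceeds the $(1-\alpha)$-quantile of its values over all balanced relabellings. It has level $\alpha$ for every $n$ and $\gamma$.

### 3.2 A leave-two-out expansion

Dilate the torus by $L=n^{1/d}$, so that it has volume $n$. Let $X=\{x_1,\dots,x_n\}$ be the dilated pooled sample, with labels $y_i=-1$ on the first sample and $y_i=1$ on the second. Put
$$\tau=\gamma L^{2m},\qquad t=\sqrt\tau .$$
The interpolation threshold is $\tau\asymp1$. For a nonempty finite subset $Z$ of the dilated torus, let $G_Z$ be the reproducing kernel of the norm
$$\|g\|_Z^2=\sum_{z\in Z}g(z)^2+\tau|g|_m^2 .$$
Set $H=(G_X(x_i,x_j))_{i,j}$ and $R=\mathrm I-H$. Completing the square gives
$$v^TRv=\min_g\Big\{\sum_i(v_i-g(x_i))^2+\tau|g|_m^2\Big\},\tag{1}$$
with minimizer $\sum_iv_iG_X(x_i,\cdot)$. Thus $0\preceq H,R\preceq \mathrm I$. Let $A$ be $H$ with its diagonal set to zero, so that $\|A\|\le1$, and let $Q(v)=v^TAv$. Finally, define
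$$\nu_Z(x)=(1+G_Z(x,x))^{-1/2},\qquad \Gamma_Z(x,x')=\nu_Z(x)\nu_Z(x')G_Z(x,x').$$

**Proposition 1.** *For balanced labels, $n^2/(n+F_n(\gamma))=\operatorname{Tr}R-Q(y)$. For $i\ne j$ and $Z=X\setminus\{x_i,x_j\}$, we have $H_{ij}=\kappa_Z(x_i,x_j)$, where*
$$\kappa_Z(x,x')=\frac{\nu_Z(x)\nu_Z(x')\Gamma_Z(x,x')}{1-\Gamma_Z(x,x')^2}=\sum_{k\text{ odd}}\nu_Z(x)\nu_Z(x')\Gamma_Z(x,x')^k .\tag{2}$$
*Every term of this series is a positive semidefinite kernel.*

*Proof.* Let $\hat\delta=\hat\mu_2-\hat\mu_1$. The pooled covariance is $\hat\Sigma=\hat\Sigma_W+\frac14\hat\delta\otimes\hat\delta$. Optimizing first over the additive constant in (1), and then applying the Sherman–Morrison formula, we get
$$n^{-1}y^TRy=1-\tfrac14\langle\hat\delta,(\hat\Sigma+\gamma\mathrm I)^{-1}\hat\delta\rangle=(1+F_n/n)^{-1}.$$

For $v$ supported on $\{i,j\}$, (1) is a two-point ridge regression with kernel $G_Z$. The corresponding block of $R$ is therefore the inverse of $\mathrm I$ plus the $2\times2$ Gram matrix of $G_Z$. This gives (2), where $\sup|\Gamma_Z|<1$. The last assertion follows from the Schur product theorem. ∎

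Given the pooled sample, $F_n$ is thus an increasing function of $Q(y)$.

## 4. Main results

Define
$$\rho_n=\begin{cases}
n^{-\frac{2s}{4s+d}}&\text{if } d\le3\text{ or }s\ge d/4,\\[3pt]
\big(\sqrt{\log n}/n\big)^{\frac{s}{2s+2}}&\text{if } d=4\text{ and }s<1,\\[3pt]
n^{-\frac{s(3d-4)}{2d(2s+d-2)}}&\text{if } d\ge5\text{ and }s<d/4 .
\end{cases}\tag{3}$$
The first line is the minimax rate. The other two are slower.

### 4.1 Power against Sobolev alternatives

**Theorem 2.** *Let $s>0$ and $\alpha,\beta\in(0,1)$. There are a constant $C$ and a deterministic sequence*
$$\gamma_n\asymp\rho_n^{2m/s}\quad(s\ge d/4),\qquad\gamma_n\asymp n^{-2(m-1)/d}\rho_n^{2/s}\quad(s<d/4),$$
*such that, for large $n$, the test $\phi_{\gamma_n,\alpha}$ has power at least $1-\beta$ on $\mathcal P_s(C\rho_n)$.*

### 4.2 Sharpness of the rate

**Theorem 3.** *Let $\phi_n=\mathbf 1\{F_n(\gamma_n)>c_n\}$ have level $\alpha$, where $\gamma_n>0$ and $c_n$ are arbitrary measurable functions of the unlabelled pooled sample. If $\varepsilon_n=o(\rho_n)$, then*
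$$\limsup_{n\to\infty}\ \inf_{\mathcal P_s(\varepsilon_n)}\mathbb E\,\phi_n\le\alpha .$$

Hence (3) is the exact rate of the best-tuned KFDA permutation test.

### 4.3 Unknown smoothness

**Corollary 4.** *Let $\mathcal G=\{2^{-k}:0\le k\le4m\log_2n\}$. The test $\max_{\gamma\in\mathcal G}\phi_{\gamma,\alpha/|\mathcal G|}$ has level $\alpha$. If $d\le3$ or $s\ge d/4$, then for some $C$ and all large $n$ it has power at least $1-\beta$ on $\mathcal P_s\big(C(\sqrt{\log\log n}/n)^{2s/(4s+d)}\big)$.*

## 5. Discussion

### 5.1 Non-directional alternatives

The question of the introduction has the following answer.

**Corollary 5.** *Let $d=1$, $p_1=1$ and $p_2(x)=1+\varepsilon_n\cos(2\pi q_nx)$, where $q_n=\lfloor n^a\rfloor$ and $a\in(0,1)\cup(1,2)$. If $Cq_n^{1/4}n^{-1/2}\le\varepsilon_n\le1/2$ with $C$ large, then $\phi_{\gamma_n,\alpha}$ eventually has power at least $1-\beta$, for some $\gamma_n\asymp q_n^{-4}$ if $a<1$ and some $\gamma_n\asymp n^{-2}q_n^{-2}$ if $a>1$.*

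The analysis of Harchaoui et al. covers $a<1/9$. Above frequency $n$, the tuning no longer matches $\gamma$ to the eigenvalue of the contamination.

### 5.2 Comparison with MMD and collision tests

A ridge statistic whose covariance is estimated on a held-out set $Z$ is an MMD with kernel $G_Z$. Reusing the data brings in all the odd powers in (2). For $t\ll1$, the powers $k\asymp t^{-2}$ act as kernels of bandwidth $t$, far below the unit spacing of the data. The other powers cannot cancel their contribution to the mean, since they are positive semidefinite too.

Informally, two nearby observations at distance $r$ receive the weight $t^2/(t^2+r^2)$. For $d\le3$, the integral of the squared weight is dominated by $r\asymp t$, and KFDA behaves like a collision test in the spirit of Paninski (2008). For $d=4$, all scales between $t$ and $1$ contribute equally. For $d\ge5$, the variance comes from ordinary neighbours, which are too far apart to carry the signal. The proofs below make this picture rigorous.

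## 6. Conclusion

The rank of the empirical covariance does not limit the resolution of KFDA. Past the interpolation threshold, the test remains rate optimal up to dimension three, and (3) gives its loss in higher dimensions. Unequal sample sizes and other kernels are not covered here.

## 7. Proof of some preliminary results

In this section the $x_i$ are independent with density $p/n$, where $M^{-1}\le p\le M$. Let $K$ be the integer of Lemma 12 in the appendix, and choose $\ell\sim\log^2n$ with $L/\ell$ an integer. All cubes are axis-parallel.

Let $\mathcal E$ be the event that every cube of side $h\in[\ell/K,L]$ contains between $ch^d$ and $Ch^d$ points. Chernoff's bound on a grid of mesh $\ell/(4K)$ gives $\Pr(\mathcal E^c)\le e^{-c\log^2n}$.

Our first lemma builds local interpolants, a device also used by Rakhlin and Zhai (2019) and Buchholz (2022). We need the tail of their norms without logarithmic loss.

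**Lemma 6.** *There are functions $g_i$ and numbers $W_i\ge\max(1,|g_i|_m)$, not depending on $\tau$, such that $g_i$ is supported within distance $1$ of $x_i$, $g_i(x_j)=\mathbf 1_{i=j}$, and*
$$R\preceq\tau\operatorname{diag}(W_i^2),\qquad\Pr(W_i>u\mid x_i)\le Cu^{-d}.$$

*Proof.* Fix a small $r_0$ and use the coordinate $z=(x-x_i)/r_0$. Let $z_1,\dots,z_k$ be the other sample points in the unit ball, with norms $r_1\le\dots\le r_k$. We take $g_i$ supported in $|z|<1/2$ and set $W_i=1+\sqrt{k+1}\,|g_i|_m$.

At most $k+1$ supports meet at any point of the support of $g_i$. Hence $|\sum v_ig_i|_m^2\le\sum v_i^2W_i^2$, and (1) gives the matrix inequality.

Let $\chi$ be smooth and supported in $|z|<1/2$, with $\chi(0)=1$. A first candidate for $g_i$ is
$$\chi(z)\prod_{j\le k}(1-z\cdot z_j/r_j^2).$$
It gives $W_i\le C_0C^k/(r_1\cdots r_k)$, where only $C_0$ depends on $r_0$. This suffices for $k\le1$.

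Suppose $d\ge2$ and $k\ge2$, and let $\vartheta$ be the angle between $z_1$ and $z_2$. The line through these two points is at distance at least $r_1\sin\vartheta/2$ from the origin. We may therefore replace the first two factors by one affine function that vanishes on this line and has gradient at most $2/(r_1\sin\vartheta)$. The better of the two candidates gives
$$W_i\le\frac{C_0C^k}{r_1\max(r_2,\sin\vartheta)\,r_3\cdots r_k}.$$

On the event that there are $k$ neighbours, their joint density is at most $(Mr_0^d)^k$. The angular average of $\max(r_2,\sin\vartheta)^{-d}$ is at most $C/r_2$. Integrating successively over $r_1$, the angles and $r_3,\dots,r_k$, we obtain
$$\Pr(W_i>u,\ k\text{ neighbours}\mid x_i)\le \frac{C_0^d(Cr_0^d)^k}{u^d}\int_0^1r_2^{d-2}\frac{\log^{k-2}(1/r_2)}{(k-2)!}\,dr_2 .$$
The integral is at most one, and the sum over $k$ converges if $r_0$ is small.

For $d=1$, $m=2$ and $k\ge2$, take $\chi(z/r_2)(1-z/z_1)$ instead. Then $W_i\le C_0\sqrt{k+1}/(r_1\sqrt{r_2})$. Integrating first over $r_1$ gives the result, since $r_2^{-1/2}$ is integrable. ∎

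Put $w_i=\min(1,tW_i)$. For $0<t\le1/2$, define
$$V(t)=t^d\ \ (d\le3),\qquad V(t)=t^4\log(1/t)\ \ (d=4),\qquad V(t)=t^4\ \ (d\ge5).$$
By Weyl's monotonicity principle and $R\preceq\mathrm I$, the ordered eigenvalues of $R$ are bounded by the ordered $w_i^2$. Consequently, for all $\tau$,
$$R_{ii}\le w_i^2,\qquad\|R\|\le\max_iw_i^2,\qquad\|A\|_{\rm HS}^2\le\operatorname{Tr}R^2\le\sum_iw_i^4.\tag{4}$$
For $t\le1/2$, we also have
$$\mathbb E[w_i^4\mid x_i]\le t^4+Ct^4\int_1^{1/t}u^{3-d}du\le CV(t).\tag{5}$$

**Remark 7.** For $d=1$ and $m\ge3$, use $\chi(z/r_m)\prod_{j<m}(1-z/z_j)$ when $k\ge m$. Then $W_i\le C_0\sqrt{k+1}/(r_1\cdots r_{m-1}\sqrt{r_m})$, and the tail bound becomes $Cu^{-1}\log^{m-2}(eu)$ for $u\ge1$. Section 8 applies with $V(t)=t\log^{m-2}(1/t)$. It gives the minimax rate for $s\ge1/4$, and the rate $(\log^{(m-2)/2}n/n)^{2s/(4s+1)}$ for $s<1/4$. We do not prove that this logarithm is necessary.

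The next proof adapts the energy argument for the decay of Lagrange functions (see Hangelbroek et al., 2010).

**Lemma 8.** *On $\mathcal E$, for all $\tau\le\ell^{2m}$ and all $i,j$,*
$$|R_{ij}|\le CR_{ii}^{1/2}\,w_j\,e^{-c|x_i-x_j|/\ell}.$$

*Proof.* The function $u=G_X(x_i,\cdot)$ minimizes (1) for $v=e_i$, with minimum $R_{ii}$. Tile the torus by cubes of side $\ell$. For $k\ge1$, let $U_k$ be the union of the tiles at least $k$ steps from the tile of $x_i$ in the maximum norm. Set
$$E_k=\sum_{x_j\in U_k}u(x_j)^2+\tau\int_{U_k}|\nabla^mu|^2\le R_{ii}.$$

Take a cutoff $\chi_k$ equal to $1$ outside $U_k$ and to $0$ on $U_{k+1}$, with $|\nabla^l\chi_k|\le C\ell^{-l}$. By minimality, $E_k$ is at most the same energy evaluated at $\chi_ku$. We bound the latter by Leibniz's rule and Lemma 12 on each tile of $U_k\setminus U_{k+1}$. Since $\tau\ell^{-2m}\le1$, this gives $E_k\le C(E_k-E_{k+1})$. Hence $E_k\le Ce^{-ck}R_{ii}$.

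If $g_j$ is supported in $U_k$, then $|R_{ij}|=|u(x_j)|\le E_k^{1/2}$. Moreover,
$$0=g_j(x_i)=\langle u,g_j\rangle_X=u(x_j)+\tau\int\nabla^mu\cdot\nabla^mg_j,$$
so $|R_{ij}|\le E_k^{1/2}tW_j$. In the remaining case $|x_i-x_j|\le C\ell$, use $R_{ij}^2\le R_{ii}R_{jj}$. ∎

Call $x$ a *hole* of $Z$ if no point of $Z$ lies within distance $1$ of $x$, and $Z$ meets each of the $K^d$ equal subcubes of $x+[2,3]^d$. If $Z$ consists of $n-2$ sample points, each fixed $x$ is a hole with probability at least $c$.

**Lemma 9.** *There is $c_0\in(0,1/2)$ with the following properties. Let $x$ be a hole of $Z$, let $x'$ be any point, and put $r=|x-x'|$. If $t\le1$, then:*

1. *$\Gamma_Z(x,x')^2\le1-c\min(1,r^2)$.*
2. *For $r\le1/2$, we have $ct\le\nu_Z(x')\le Ct$ and $\Gamma_Z(x,x')\ge1-C(t^2+r^2)$.*
3. *For $r\le c_0$, we have $\Gamma_Z(x,x')\ge c$ and $\kappa_Z(x,x')\ge ct^2/(t^2+r^2)$.*

*If $\tau\ge1$ and $r\le c_0/\tau$, then $\kappa_Z(x,x')\ge c/\tau$.*

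*Proof.* Let $t\le1$ and $\Phi(z)=tG_Z(z,\cdot)$. By Lemma 12, the $C^1$ norm of any $g$ on the unit ball around $x$ is at most $C\|g\|_Z/t$. Thus $\Phi$ is bounded and Lipschitz on this ball, uniformly in $t$.

If $g$ is supported in the ball, then $\|g\|_Z=t|g|_m$. Testing against a bump shows that $\|\Phi(z)\|_Z\ge c$ for $|z-x|\le1/2$. A bump times an affine function gives such a $g$ with $g(x)=1$, $g(x')=0$ and $|g|_m\le C/\min(1,r)$. Hence $\Phi(x)$ is at distance at least $c\min(1,r)$ from the line $\mathbb R\Phi(x')$.

The angle $\vartheta$ between $\Phi(x)$ and $\Phi(x')$ therefore satisfies $\sin\vartheta\ge c\min(1,r)$, and also $\cos\vartheta\ge1-Cr^2$ when $r\le1/2$. Assertions 1–3 now follow from (2) and the identities
$$\nu_Z^2=\frac{t^2}{t^2+\|\Phi\|_Z^2},\qquad\Gamma_Z(x,x')=\cos\vartheta\,\sqrt{(1-\nu_Z(x)^2)(1-\nu_Z(x')^2)} .$$

For $\tau\ge1$, the $C^1$ norm above is at most $C\|g\|_Z$. So $G_Z$ is uniformly bounded and Lipschitz on the ball, while a bump gives $G_Z(x,x)\ge c/\tau$. The last assertion follows. ∎

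## 8. Proof of Theorem 2 and its corollaries

On the dilated torus, set $p=(p_1+p_2)(\cdot/L)/2$, $\delta=(p_2-p_1)(\cdot/L)/2$ and $f=\delta/p$. Then $|f|\le1$. Unmarked norms and inner products of functions are those of $L^2$ on this torus, so
$$\|\delta\|^2=n\eta^2,\qquad\text{where }\eta=\tfrac12\|p_2-p_1\|_{L^2(\mathbb T)}.$$
Extend $V$ by $V(h)=h^{-d}$ for $h\ge1$, and put
$$\Lambda=\log(e/\alpha),\qquad\eta_0^2=\max(1,h^{-d})\sqrt{\Lambda V(h)/n}.$$

**Proposition 10.** *Fix $\beta,\epsilon\in(0,1)$. There are constants $\theta\in(0,1/2)$ and $h_0,C_1\ge1$ such that the following holds for large $n$. Suppose that $\Lambda\le\log n$ and that either*

- *(a) $\tau=h^{2m}$ with $h_0\le h\le Ln^{-\epsilon}$, or*
- *(b) $\tau=h^2$ with $h\le n^{-\epsilon}$ and $\eta_0\le n^{-\epsilon}$.*

*Let $\delta_0$ be the projection of $\delta$ on angular frequencies at most $\theta/h$. If $\|\delta-\delta_0\|\le\theta\|\delta\|$ and $\eta\ge C_1\eta_0$, then $\phi_{\gamma,\alpha}$ has power at least $1-\beta$.*

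*Proof.* Let $\mathbb Q$ be the law under which the pairs $(x_i,y_i)$ are independent, $x_i$ has density $p/n$, and $\mathbb E[y_i\mid x_i]=f_i:=f(x_i)$. The randomly ordered data have law $\mathbb Q(\cdot\mid\sum y_i=0)$. All expectations in this proof are under $\mathbb Q$.

Write $\mathbf f=(f_i)$, $S=Q(\mathbf f)$ and $S_0=\min(1,h^d)\|\delta\|^2$. The hypotheses give $S_0\ge C_1^2\sqrt{\Lambda nV(h)}$ and $nV(h)\ge n^\epsilon$. We shall prove that, for any prescribed $\beta'>0$ and suitable $\theta$ and $h_0$,
$$\mathbb E\|A\|_{\rm HS}^2\le CnV(h),\qquad\mathbb E|A\mathbf f|^2=o(S_0^2),\qquad\mathbb Q(S\ge c_{\beta'}S_0)\ge1-\beta'.\tag{6}$$

*Step 1: (6) suffices.* With $\xi=y-\mathbf f$, we have $Q(y)-S=2\xi^TA\mathbf f+\xi^TA\xi$. Split the indices into three nearly equal blocks. The right side becomes a sum of twelve terms, each involving the labels of at most two blocks. Given the positions, each term has second moment at most $C(|A\mathbf f|^2+\|A\|_{\rm HS}^2)$, because $A$ has zero diagonal.

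Choose $\beta'$ small and then $C_1$ large. Apply Markov's inequality to each term and to $\|A\|_{\rm HS}^2$, and transfer the bounds by Lemma 13(i). Under the true law, with probability at least $1-\beta$, the value $Q(y)$ is at least $c_{\beta'}S_0/2$ and exceeds the rejection threshold of Lemma 13(ii).

*Step 2: case (a).* Consider the cube of side $h$ centred at $x_i$. With conditional probability at least $1-Ce^{-ch^d}$, each of its $K^d$ subcubes contains at least $ch^d$ points. Lemma 12 then gives
$$H_{ii}=\sup_g g(x_i)^2/\|g\|_X^2\le Ch^{-d}.$$
Since always $H_{ii}\le1$, we get $\mathbb E[H_{ii}\mid x_i]\le Ch^{-d}$. The first two claims of (6) follow from $\|A\|_{\rm HS}^2\le\operatorname{Tr}H$ and $\mathbb E|A\mathbf f|^2\le M\|\delta\|^2$.

By the Cauchy–Schwarz inequality,
$$S\ge\frac{\big(\sum_if_i\delta_0(x_i)\big)^2}{\|\delta_0\|_X^2}-\sum_iH_{ii}f_i^2 .$$
The sum in the numerator has mean $\|\delta_0\|^2\ge\|\delta\|^2/2$ and variance at most $M\|\delta\|^2$, where $\|\delta\|\to\infty$. The denominator has mean at most $(M+1)\|\delta\|^2$. The last sum has mean at most $Ch_0^{-d}\|\delta\|^2$. Taking $h_0$ large proves the third claim.

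*Step 3: the mean in case (b).* Here $t=h$. By Proposition 1,
$$\mathbb ES=(1-1/n)\,\mathbb E\langle\delta,\kappa_Z\delta\rangle,$$
where $Z$ consists of $n-2$ independent points and kernels act as integral operators.

Let $\kappa_k$ be the term of (2) with an odd exponent $k\in[t^{-2},2t^{-2}]$. If $x$ is a hole, Lemma 9 gives, for all $z$,
$$|\kappa_k(x,x+z)|\le\psi(z):=Ct^2e^{-c|z|^2/t^2}+e^{-c/t^2}.$$
It also gives $\kappa_k(x,x+z)\ge0$ for $|z|\le c_0$, and $\kappa_k(x,x+z)\ge ct^2$ for $|z|\le t$. Since $t\le n^{-\epsilon}$, it follows that
$$\int\kappa_k(x,x')\,dx'\ge ct^{d+2},\qquad\int\psi(z)(1+|z|/t)\,dz\le Ct^{d+2}.$$

Let $u$ equal $\delta$ on the holes and zero elsewhere, so that $\mathbb E\|u\|^2\ge c\|\delta\|^2$. The assumption on $\delta_0$ implies $\|\delta(\cdot+z)-\delta\|\le\theta(2+|z|/t)\|\delta\|$. Adding and subtracting $\delta(x)$ in the inner integral, we obtain
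$$\langle u,\kappa_k\delta\rangle\ge t^{d+2}\big(c\|u\|^2-C\theta\|\delta\|^2\big).$$
Young's inequality gives $\langle u,\kappa_ku\rangle\le Ct^{d+2}\|\delta\|^2$. For small $\theta$, the Cauchy–Schwarz inequality for the form $\mathbb E\langle\cdot,\kappa_k\cdot\rangle$ now yields
$$\mathbb E\langle\delta,\kappa_k\delta\rangle\ge\frac{(\mathbb E\langle u,\kappa_k\delta\rangle)^2}{\mathbb E\langle u,\kappa_ku\rangle}\ge ct^{d+2}\|\delta\|^2.$$
There are order $t^{-2}$ such exponents, and all other terms of (2) contribute nonnegatively. Hence $\mathbb ES\ge cS_0$.

*Step 4: fluctuations in case (b).* The first claim of (6) follows from (4) and (5).

Let $S^{(i)}$ be $S$ computed without $x_i$, with the same $\tau$. Deleting $x_i$ amounts to minimizing (1) over $v_i$, which replaces $R_{jl}$ by $R_{jl}-R_{ij}R_{il}/R_{ii}$. Therefore
$$|S-S^{(i)}|\le R_{ii}^{-1}\Big(\sum_j|R_{ij}f_j|\Big)^2.$$
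Put $\zeta_i=\sum_jw_j|f_j|e^{-c|x_i-x_j|/\ell}$. On $\mathcal E$, Lemma 8 gives $|S-S^{(i)}|\le C\zeta_i^2$ and $|(A\mathbf f)_i|\le Cw_i\zeta_i$. On the same event, the matrix of exponential weights has row and column sums at most $C\ell^d$. Hence
$$\sum_i\zeta_i^4\le C\ell^{4d}\sum_jw_j^4f_j^4.$$

By (5), the last sum has mean at most $CnV(t)\eta^2$. Outside $\mathcal E$, we use that $|S|$, $|S^{(i)}|$ and $|A\mathbf f|^2$ are at most $n$. The Efron–Stein and Cauchy–Schwarz inequalities then give
$$\operatorname{Var}S+\mathbb E|A\mathbf f|^2\le C\ell^{4d}nV(t)\,\eta .$$
Since $S_0^2\ge nV(t)(\eta/\eta_0)^4$, the right side is at most $C\ell^{4d}\eta_0S_0^2=o(S_0^2)$. Together with Step 3, this proves (6). ∎

*Proof of Theorem 2.* Take $h\asymp L\rho_n^{1/s}$. If $s\ge d/4$, we choose the implied constant so that $h\ge h_0$ and use case (a). If $s<d/4$, then $h$ is polynomially small and we use case (b). Substitution shows that $\eta_0\asymp\rho_n$ in each line of (3), and that $\gamma=\tau L^{-2m}$ has the stated order.

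The Sobolev constraint gives
$$\|\delta-\delta_0\|^2\le nM^2\big(2\pi h/(\theta L)\big)^{2s}=O(n\rho_n^2).$$
Both remaining hypotheses therefore hold on $\mathcal P_s(C\rho_n)$ for large $C$. ∎

*Proof of Corollaries 4 and 5.* In Corollary 4, the level follows from the union bound. For the power, repeat the preceding proof with $\Lambda\asymp\log\log n$ and the stated rate in place of $\rho_n$. The grid contains the required $\gamma$ up to a factor of two.

In Corollary 5, take $h=\theta n/(2\pi q_n)$. Then $\delta_0=\delta$ and $\eta_0^2\asymp\sqrt{q_n}/n$. ∎

## 9. Proof of Theorem 3

We use Ingster's prior. Let $q=\lceil\rho_n^{-1/s}\rceil$ and $\eta=\varepsilon_n/2$. Let $\varphi$ be smooth and supported in the open unit cube, with $\int\varphi=0$ and $\int\varphi^2=1$. Divide $\mathbb T$ into $q^d$ cells and set
$$f_\omega=\eta\sum_j\omega_j\varphi(q\,\cdot-j),\qquad p_1=1-f_\omega,\qquad p_2=1+f_\omega,$$
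with independent uniform signs $\omega_j$. The Sobolev norm of $f_\omega$ is $O(\eta q^s)=o(1)$, so these pairs belong to $\mathcal P_s(\varepsilon_n)$. It suffices to bound the power under their mixture.

Relative to the uniform null, the likelihood ratio of the mixture has second moment
$$\mathbb E\Big(1+\int_{\mathbb T}f_\omega f_{\omega'}\Big)^n\le\exp\big(n^2\eta^4/(2q^d)\big).$$
In the first line of (3) this tends to one, which proves the theorem in that case, for any test.

From now on, $d\ge4$ and $s<d/4$. After dilation the cells have side $r=L/q$, which is polynomially small. Put $\lambda=\sqrt{\log n}$ if $d=4$, and $\lambda=1$ otherwise. By (3),
$$\eta^2=o(\lambda n^{-1/2}r^{2-d}).\tag{7}$$

*Step 1: coupling with the null.* Form a *couple* from the $a$-th observations of the two samples. List its points in random order as $(x_a,x_a')$, with labels $(\sigma_a,-\sigma_a)$. Given $\omega$, its density relative to the null is
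$$(1+\sigma_af_\omega(x_a/L))(1-\sigma_af_\omega(x_a'/L)).\tag{8}$$
Let $\mathbf x$ be the list of positions, without the labels. Its mixture likelihood ratio has second moment
$$\mathbb E\Big(1+\Big(\int_{\mathbb T}f_\omega f_{\omega'}\Big)^2\Big)^{n/2}\le(1-\eta^4r^d)^{-1/2}\to1 .$$
So the law of $\mathbf x$ is within $o(1)$ in total variation of the law of independent uniform points. We compute probabilities concerning $\mathbf x$ under the latter.

Link two couples if they have points in a common cell. The expected number of trees on $k$ couples is at most $C_knr^{d(k-1)}$. With probability tending to one, all connected components therefore have size bounded by a constant, and we assume this below.

Distinct components use disjoint cells. By (8), their sign vectors are independent given $\mathbf x$. The law of each is invariant under a global sign change, as one sees by replacing $\omega$ with $-\omega$. It has density $1+O(\eta^2)$ relative to the uniform law, because the terms linear in $\omega$ average to zero.

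We can thus generate $\sigma$ from a uniform sign vector $\sigma^0$, independent of $\mathbf x$, as follows. Independently for each component, with probability $C\eta^2$, replace its signs by a draw from a suitable symmetric law.

Set $\Psi_a=G_X(x_a,\cdot)-G_X(x_a',\cdot)$. Let $B_{ab}=\langle\Psi_a,\Psi_b\rangle_X$ for $a\ne b$, and $B_{aa}=0$. Then $Q(y)$ equals $\sigma^TB\sigma$ plus a function of $\mathbf x$. Let $\Xi$ be the sum of $|B_{ab}|$ over pairs $a,b$ in a common component. We claim that
$$\mathbb E\big[\,|\sigma^TB\sigma-(\sigma^0)^TB\sigma^0|\ \big|\ \mathbf x\big]\le C\eta^2\Xi+C\eta\|B\|_{\rm HS}.\tag{9}$$
The terms within components give the first summand. Group the other terms by unordered pairs of components. Independence and sign symmetry make these groups orthogonal. Each group has second moment at most $C\eta^2$ times the sum of its $B_{ab}^2$, which gives the second summand.

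*Step 2: estimates along the whole regularization path.*

**Lemma 11.** *Both $\eta^2\Xi/\|B\|_{\rm HS}$ and $\max_a\sum_bB_{ab}^2/\|B\|_{\rm HS}^2$ tend to zero in probability, uniformly over $\tau>0$.*

*Proof.* None of the events or $O_P$ factors below depends on $\tau$, and we work on $\mathcal E$.

*Upper bounds.* Let $J$ index the points whose couple is linked to another couple. Then $\Pr(i\in J)\le Cr^d$, and Lemma 6 gives
$$\mathbb E[W_i^2\mathbf 1_{i\in J}]\le C\int_0^\infty u\min(r^d,u^{-d})\,du\le Cr^{d-2}.$$
Since $|H_{ij}|\le w_iw_j$ for $i\ne j$, and the components are bounded, we have
$$\Xi\le C\sum_{i\in J}w_i^2\le C\min\Big(|J|,\ t^2\sum_{i\in J}W_i^2\Big).$$
With (7), this yields
$$\eta^2\Xi=o_P(1)\,\lambda\sqrt n\,\min(r,t)^2.\tag{10}$$

Off the diagonal, $-B/2$ is a compression of $R$. Lemma 6 also gives $\max_iW_i=O_P(n^{1/d})$. Hence, by (4),
$$\max_a\sum_bB_{ab}^2\le4\|R\|^2\le\min\big(4,\ O_P(1)\,t^4n^{4/d}\big).\tag{11}$$

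*Close pairs.* Call $(i,j)$ a *twin pair* if $i\ne j$, $|x_i-x_j|\le c_0$, and $x_i$ is a hole of $X\setminus\{x_i,x_j\}$. Let $N_k$ count the twin pairs at distance in $(2^{-k-1},2^{-k}]$. For $2^{-k}\le c_0$, we have $\mathbb EN_k\ge cn2^{-kd}$.

A ball of radius $1/2$ contains the first point of at most two twin pairs, and the definition is local. Moving one sample point therefore changes $N_k$ by $O(1)$. By the bounded differences inequality, with probability tending to one,
$$N_k\ge cn2^{-kd}\qquad\text{whenever }n^{-1/(4d)}\le2^{-k}\le c_0.\tag{12}$$

Discard a twin pair if it is itself a couple, or if another of the four distances between its two couples is at most $\ell^2$. The expected number discarded is $O(\ell^{4d})$, so (12) persists.

The retained twin pairs correspond to distinct entries $B_{ab}$. Each such entry equals $\pm H_{ij}$ plus three terms involving distances larger than $\ell^2$. Suppose $\tau\le\ell^{2m}$. On the event $\max_iW_i\le n$, Lemma 8 bounds these three terms by $C\min(1,\tau)n^2e^{-c\ell}$. This is negligible compared with the lower bounds on $H_{ij}$ from Lemma 9.

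*The range $\tau\le1$.* Summing over the scales in (12), we obtain
$$\|B\|_{\rm HS}^2\ge cnt^4\sum_k\frac{2^{-kd}}{(t^2+4^{-k})^2}\ge cnt^4 .$$
Let $t_n=\max(r^{1/2},n^{-1/8})$. If $t\le t_n$ and $d=4$, then order $\log n$ terms of the sum are at least $1/4$. Thus $\|B\|_{\rm HS}^2\ge c\lambda^2nt^4$ for $t\le t_n$ and all $d\ge4$. By (10) and (11), the two ratios are then $o_P(1)$ and $O_P(n^{4/d-1}\lambda^{-2})$. If $t_n<t\le1$, they are $o_P(\lambda r)$ and $O(n^{-1/2})$.

*The range $1\le\tau\le\ell^{2m}$.* The twin pairs at distance of order $c_0/\tau$ give $\|B\|_{\rm HS}^2\ge cn\tau^{-d-2}$. Since $r$ is polynomially small, (10) and (11) again suffice.

*The range $\tau\ge\ell^{2m}$.* Put $h=\min(\tau^{1/(2m)},L/4)$ and $\mu=h^{2m-d}/\tau$. Then $\|\Psi_a\|_X^2\le C\mu$. This follows from Lemma 12 if $h<L/4$, and from the Poincaré–Sobolev inequality on the torus if $h=L/4$. Hence $|B_{ab}|\le C\mu$, and
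$$\eta^2\Xi\le C\eta^2\mu|J|=o_P(\mu\sqrt n),\qquad\max_a\sum_bB_{ab}^2\le Cn\mu^2 .$$

Take order $n/h^d$ disjoint cubes of side $h$. In each, take a rescaled bump $g$ equal to one on the concentric cube of side $h/2$. These bumps are orthogonal for $\langle\cdot,\cdot\rangle_X$ and satisfy $\|g\|_X^2\le C/\mu$.

The Chernoff bound used for $\mathcal E$ also applies to the points $x_a$ with $|x_a-x_a'|_\infty>L/4$. With probability tending to one, it gives $\sum_a\langle\Psi_a,g\rangle_X^2\ge ch^d$ for all such bumps at once. Consequently,
$$\sum_{a,b}\langle\Psi_a,\Psi_b\rangle_X^2=\Big\|\sum_a\Psi_a\otimes\Psi_a\Big\|_{\rm HS}^2\ge c\,\frac n{h^d}\,(h^d\mu)^2 .$$
The diagonal contributes at most $Cn\mu^2$. Since $h\ge\ell\to\infty$, we get $\|B\|_{\rm HS}^2\ge cn\ell^d\mu^2$, and both ratios tend to zero. ∎

*Step 3: anti-concentration.* We use the invariance principle of Mossel et al. (2010, Theorem 2.1) and the inequality of Carbery and Wright (2001). Together they give, for any nonzero symmetric $B$ with zero diagonal and any $u>0$,
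$$\sup_z\Pr\big(|(\sigma^0)^TB\sigma^0-z|\le u\|B\|_{\rm HS}\big)\le Cu^{1/2}+C\Big(\frac{\max_a\sum_bB_{ab}^2}{\|B\|_{\rm HS}^2}\Big)^{1/16}.$$

Given $\mathbf x$, the test $\phi_n$ compares $\sigma^TB\sigma$ with a fixed threshold, by Proposition 1. By (9) and Lemma 11, replacing $\sigma$ with $\sigma^0$ changes this form by $o_P(\|B\|_{\rm HS})$. The last display shows that the decision changes with probability $o(1)$. The law of $(\mathbf x,\sigma^0)$ is within $o(1)$ of the uniform null, so the average power is at most $\alpha+o(1)$. ∎

## Appendix A. Technical lemmas

The first lemma is a standard sampling inequality (see Narcowich et al., 2005).

**Lemma 12.** *There is an integer $K=K(d,m)\ge2$ with the following property. Let $D$ be a cube of side $h$, and let $D'$ be either $D$ or the concentric cube of side $9h$. If each of the $K^d$ equal subcubes of $D$ contains at least $N>0$ points of $Z$, then*
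$$\sum_{l\le1}h^{2l}\sup_{D'}|\nabla^lg|^2+\sum_{l<m}h^{2l-d}\int_{D'}|\nabla^lg|^2\le \frac CN\sum_{z\in Z\cap D}g(z)^2+Ch^{2m-d}\int_{D'}|\nabla^mg|^2 .$$

*Proof.* By scaling, take $h=1$. Poincaré's inequality gives a polynomial $P$ of degree less than $m$ with $\|g-P\|_{H^m(D')}\le C\|\nabla^mg\|_{L^2(D')}$. By (A1), this also bounds the $C^1$ norm of $g-P$.

We have $\sup_D|\nabla P|\le C\sup_D|P|$. For large $K$, any set $T$ with one point in each subcube therefore satisfies $\sup_D|P|\le2\max_T|P|$. Use the equivalence of norms on polynomials, and average over $\lceil N\rceil$ disjoint such subsets of $Z$. ∎

Chaos bounds for permutation quantiles, as in part (ii) below, are developed by Kim et al. (2022).

**Lemma 13.** *(i) If an event $E$ depends on all the positions and on a fixed set of at most $3n/4$ labels, then $\mathbb Q(E\mid\sum y_i=0)\le C\,\mathbb Q(E)$.*

*(ii) The test $\phi_{\gamma,\alpha}$ rejects whenever $Q(y)\ge C(\sqrt\Lambda\,\|A\|_{\rm HS}+\Lambda)$.*

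*Proof.* (i) Condition on the positions and the given labels. At least $n/4$ independent signs remain, and by (B) their probabilities are bounded away from zero and one. Their sum has atoms of size at most $Cn^{-1/2}$. On the other hand, $\mathbb Q(\sum y_i=0)\ge cn^{-1/2}$.

(ii) Split $Q$ into nine forms, using three nearly equal blocks of indices. Under independent uniform signs, each form is centred. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and $\|A\|\le1$, it exceeds $u$ with probability at most $2\exp\{-c\min(u^2/\|A\|_{\rm HS}^2,u)\}$. Part (i), applied to the labels alone, transfers each bound to uniform balanced labels. ∎
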